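\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}

\newcommand{\vk}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pk}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\oG}{\overline{G}}
\newcommand{\todis}{\stackrel{d}{\to}}
\newcommand{\toprob}{\stackrel{p}{\to}}
\newcommand{\toas}{\stackrel{a.s.}{\longrightarrow}}
\newcommand{\equaldis}{\stackrel{d}{=}}
\newcommand{\QED}{\hfill$\Box$}

\begin{document}

\begin{center}
{\Large\bf A Short Proof of the Gaussian Approximation\\[3pt] of Perturbed Chi-Square Risks}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

{\bf Abstract}: We give a short, self-contained proof of the conditional limit theorem of D\k{e}bicki, Hashorva and Ji for chi-square type risks with independent Gaussian perturbations. As in their theorem, the conditioning risk has a continuous distribution; for conditioning on an exceedance, it also lies in the Gumbel max-domain of attraction with a scaling function $w$ such that $1/(\sqrt v\,w(v))$ has a finite limit. A rotation and a quantile transform turn both kinds of conditioning into substitution in one quadratic identity, whose terms converge almost surely. The same identity yields their theorem for threshold dependent parameters.

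\medskip
{\bf Keywords}: perturbed chi-square risk; conditional limit theorem; orthogonal invariance; quantile coupling.

\section{Introduction}

Let $\vk X$ and $\vk N$ be independent standard Gaussian vectors in $\R^m$, let $0<|\rho|<1$, and consider the dependent chi-square random variables
\[
\zeta_1=\|\vk X\|^2,\qquad \zeta_2=\bigl\|\rho\vk X+\sqrt{1-\rho^2}\,\vk N\bigr\|^2 ,
\]
with $\|\cdot\|$ the Euclidean norm. Given either $\zeta_1=v$ or $\zeta_1>v$, the distribution of
\[
\frac{\zeta_2-\rho^2v}{2\rho\sqrt{(1-\rho^2)v}}
\]
tends to $N(0,1)$ as $v\to\infty$. D\k{e}bicki, Hashorva and Ji \cite[Theorem 2.1]{DHJ} proved a multivariate form of this fact in which $\vk X$ need not be Gaussian. For conditioning on $\zeta_1>v$ they impose a Gumbel tail condition on $\zeta_1$ and a condition on its scaling function, and the limit may then contain an exponential term.

Such results supply examples for the conditional extreme value model of \cite{HT,HR}. When the correlation is allowed to approach 1 with the threshold, they enter the study of sojourns of stationary processes and of maxima of triangular arrays; see e.g., \cite{Berman,HKW,HNP}.

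The usual route to the limit given $\zeta_1>v$ is to find the limit given $\zeta_1=t$ for levels $t$ moving with $v$, and then to integrate over $t$. Both the integrand and the measure depend on $v$, so the last passage to the limit needs a separate argument. In \cite{DHJ} it rests on uniformity in the level and on a lemma quoted from earlier work. The later paper \cite{AHJL} on chi-type processes appeals to a theorem of Berman at the same point, and a general treatment by Markov kernels is given in \cite{RZ}.

In this paper we avoid that integral altogether. Each dependent risk is a quadratic polynomial in $\sqrt{\zeta_1}$ whose coefficients are jointly independent of $\zeta_1$. Conditioning therefore only changes the argument of the polynomial, and with a suitable choice of the argument the theorem becomes a limit of real numbers.

The ingredients are classical. The rotation is the one used to derive the noncentral chi-square distribution; see e.g., \cite{Muirhead}. The expansion of the square and the symmetry of the perturbation are already used in \cite[Eq.~(32) and Appendix]{DHJ} given $\zeta_1=v$, and for that half of the theorem the argument below is essentially theirs. The quantile coupling is Skorokhod's construction on the line; see \cite[Theorem 25.6]{Bill}. Closest in method are Barbe and Seifert \cite[Section 4]{BS}, who obtain conditional limits of bivariate polar vectors by inserting almost surely convergent versions into a representation. What is added here is the observation that, in the model of \cite{DHJ}, exact independence makes the exceedance half as short as the other one.

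Organization of the paper: Section 2 contains the model and the two theorems. In Section 3 we compare the proofs and examine the assumptions. The proofs are in Section 4; none of them relies on the works cited above.

\section{Model Description and Main Results}

Fix integers $m,k\ge1$ and constants $\rho_1,\ldots,\rho_k\in\R\setminus\{0\}$. For a random vector $\vk X=(X_{11},\ldots,X_{m1})$ and a random $m\times k$ matrix $\cW=(W_{ij})$, the {\it perturbed chi-square risk} $\vk\zeta=(\zeta_1,\ldots,\zeta_{k+1})$ is given by
\begin{equation}\label{model}
\zeta_l=\sum_{i=1}^mX_{il}^2,\quad 1\le l\le k+1,\qquad
X_{i(j+1)}=\rho_jX_{i1}+W_{ij},\quad 1\le j\le k.
\end{equation}
In \cite{DHJ} the array $(X_{il})$ has this representation in distribution. This is no more general, since one can then define $W_{ij}$ as $X_{i(j+1)}-\rho_jX_{i1}$.

\medskip
{\bf Assumption A}: The matrix $\cW$ is independent of $\vk X$, and its rows are independent copies of a centered Gaussian vector $\vk W=(W_1,\ldots,W_k)$. The distribution function $G$ of $\zeta_1$ is continuous, and $\oG(v):=1-G(v)>0$ for all $v$.

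\medskip
The covariance matrix of $\vk W$ may be singular. As in the proofs of \cite{DHJ}, conditioning on $\zeta_1=t$ means that $\vk X$ is confined to the sphere of radius $\sqrt t$, while $\cW$ keeps its law and stays independent of $\vk X$. We shall see that the resulting law of $\vk\zeta$ is the same for every law of $\vk X$ on that sphere, so it is well defined for each $t>0$.

For exceedances we use the Gumbel condition with a positive scaling function $w(\cdot)$,
\begin{equation}\label{gumbel}
\lim_{v\to\infty}\frac{\oG(v+x/w(v))}{\oG(v)}=e^{-x},\qquad x\in\R,
\end{equation}
and the condition
\begin{equation}\label{w}
c_v:=\frac1{2\sqrt v\,w(v)}\to c\in[0,\infty).
\end{equation}
Unless stated otherwise, limits are taken as $v\to\infty$. The main result is Theorem 2.1 of \cite{DHJ}, with almost sure convergence in place of convergence in distribution.

\begin{theo}\label{T1}
Suppose that Assumption A holds. On the probability space of $\vk\zeta$ one can define a random vector $\vk U\equaldis\vk W$, a unit exponential random variable $E$ independent of $\vk U$, and the families $\vk\zeta_v^*$ and $(E_v,\widetilde{\vk\zeta}_v)$, $v>0$, appearing below, so that:

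i) We have
\begin{equation}\label{level}
\left(\frac{\zeta_2-\rho_1^2v}{2\rho_1\sqrt v},\ldots,\frac{\zeta_{k+1}-\rho_k^2v}{2\rho_k\sqrt v}\right)\Big|(\zeta_1=v)\ \equaldis\ \vk\zeta_v^*\toas\vk U.
\end{equation}

ii) If \eqref{gumbel} and \eqref{w} hold, then
\begin{multline}\label{exceed}
\left(w(v)(\zeta_1-v),\frac{\zeta_2-\rho_1^2v}{2\rho_1\sqrt v},\ldots,\frac{\zeta_{k+1}-\rho_k^2v}{2\rho_k\sqrt v}\right)\Big|(\zeta_1>v)\\
\equaldis\ (E_v,\widetilde{\vk\zeta}_v)\toas(E,\rho_1cE+U_1,\ldots,\rho_kcE+U_k).
\end{multline}
\end{theo}

Next, let the parameters vary with the threshold. Define $\zeta_{2,v},\ldots,\zeta_{k+1,v}$ by \eqref{model} with the same $\vk X$, with constants $\rho_{j,v}\ne0$ and with a matrix $\cW_v$, whose first row we call $\vk W_v$. Put $\vk 1=(1,\ldots,1)\in\R^k$ and
\[
\vk Y_v=w(v)\,(\zeta_{2,v}-v,\ldots,\zeta_{k+1,v}-v).
\]

\begin{theo}\label{T2}
Suppose that Assumption A holds for each $v>0$ and that $G$ satisfies \eqref{gumbel}. Let $\vk V$ be a random vector in $\R^k$ and let $\vk\lambda\in[0,\infty)^k$.

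i) If
\begin{equation}\label{HRc}
4vw(v)(1-\rho_{j,v})\to\lambda_j,\ \ 1\le j\le k,\qquad w(v)\sqrt v\,\vk W_v\todis\vk V,\qquad\sqrt{w(v)}\,\vk W_v\toprob\vk0,
\end{equation}
then for every $x\in\R$
\begin{equation}\label{level2}
\vk Y_v\,\big|\,(\zeta_1=v+x/w(v))\todis2\vk V-\vk\lambda/2+x\vk1.
\end{equation}

ii) If \eqref{level2} holds for $x=0$, with or without \eqref{HRc}, then it holds for every $x\in\R$, and
\begin{equation}\label{exceed2}
\bigl(w(v)(\zeta_1-v),\vk Y_v\bigr)\,\big|\,(\zeta_1>v)\todis(E,\,2\vk V-\vk\lambda/2+E\vk1),
\end{equation}
where $E$ is unit exponential and independent of $\vk V$.
\end{theo}

This contains Theorem 2.3 of \cite{DHJ}, whose second part assumes \eqref{level2} for all $x\ge0$.

\section{Discussions}

The proof of the exceedance limit in \cite{DHJ} has four stages. The limit \eqref{level} is re-centered and re-scaled at the levels $v+z/w(v)$; uniformity in $z$ is invoked; the conditional distribution function is written as an integral over $z$; and an external result (Lemma 4.2 of reference 17 there) gives the limit of that integral. Below, these stages are replaced by the equivalence \eqref{inverse} and a substitution in \eqref{identity}. The only fact about weak convergence needed to recover the original statement is that almost sure convergence implies it. The construction also gives the versions on the space of $\vk\zeta$, and it includes the first coordinate in \eqref{exceed}, which the computation in \cite[Eq.~(33)]{DHJ} leaves implicit.

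The Gaussian assumption enters the proof of Theorem \ref{T1} only through the property that $Q\cW\equaldis\cW$ for all orthogonal $m\times m$ matrices $Q$. Hence, under the same conditions on $G$, that theorem holds for every matrix $\cW$ which is independent of $\vk X$ and has this property, with $\vk U$ distributed as its first row.

The construction also shows that \eqref{w} cannot be weakened, and what happens when $c=\infty$.

\begin{prop}\label{P}
Under Assumption A and \eqref{gumbel}, the conditional vector in \eqref{exceed} converges in distribution in $\R^{k+1}$ if and only if \eqref{w} holds for some $c\in[0,\infty)$. If instead $c_v\to\infty$, then
\[
w(v)\,(\zeta_1-v,\zeta_2-\rho_1^2v,\ldots,\zeta_{k+1}-\rho_k^2v)\,\big|\,(\zeta_1>v)\todis(E,\rho_1^2E,\ldots,\rho_k^2E).
\]
\end{prop}

\section{Proofs}

\textsc{Proof of Theorem} \ref{T1}\quad
{\it Step 1: Rotation.} Since $G$ is continuous, $\zeta_1>0$ almost surely. Set
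\[
U_j=\frac1{\sqrt{\zeta_1}}\sum_{i=1}^mX_{i1}W_{ij},\qquad S_j=\sum_{i=1}^mW_{ij}^2,\qquad f_j(t)=\rho_j^2t+2\rho_j\sqrt t\,U_j+S_j,
\]
so that $\zeta_{j+1}=f_j(\zeta_1)$. Fix a non-zero value of $\vk X$; by independence this does not affect the law of $\cW$. Choose an orthogonal matrix $Q$ with first row $\vk X/\|\vk X\|$. Then $Q\cW$ has first row $\vk U$ and squared column norms $S_1,\ldots,S_k$. Moreover $Q\cW\equaldis\cW$, as both matrices are centered Gaussian with the same covariances. Thus the law of $(\vk U,\vk S)$ does not depend on the value of $\vk X$, and
\begin{equation}\label{indep}
(\vk U,\vk S)\text{ is independent of }\zeta_1,\qquad\vk U\equaldis\vk W.
\end{equation}
In particular, $(\zeta_2,\ldots,\zeta_{k+1})$ given $\zeta_1=t$ has the law of $(f_1(t),\ldots,f_k(t))$.

\smallskip
{\it Step 2: Quantiles.} Put $E=-\ln\oG(\zeta_1)$. By continuity of $G$, the variable $e^{-E}$ is uniform on $(0,1)$, so $E$ is unit exponential; by \eqref{indep} it is independent of $\vk U$. Under \eqref{gumbel} define
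\[
E_v=\min\bigl\{x\ge0:\ \oG(v+x/w(v))\le e^{-E}\,\oG(v)\bigr\},\qquad T_v=v+E_v/w(v).
\]
For $x\ge0$ we have
\begin{equation}\label{inverse}
E_v>x\quad\Longleftrightarrow\quad e^{-E}<\frac{\oG(v+x/w(v))}{\oG(v)}.
\end{equation}
The ratio tends to $e^{-x}$, so eventually $E_v>x$ if $x<E$, and $E_v\le x$ if $x>E$. Hence $E_v\to E$ almost surely. Taking probabilities in \eqref{inverse} shows that $T_v$ has the law of $\zeta_1$ given $\zeta_1>v$. Since $T_v$ is a function of $\zeta_1$, \eqref{indep} gives
\begin{equation}\label{subst}
\vk\zeta\,\big|\,(\zeta_1>v)\ \equaldis\ (T_v,f_1(T_v),\ldots,f_k(T_v)).
\end{equation}

\smallskip
{\it Step 3: Substitution.} For $t,v>0$ and $1\le j\le k$,
\begin{equation}\label{identity}
\frac{f_j(t)-\rho_j^2v}{2\rho_j\sqrt v}=\rho_j\,\frac{t-v}{2\sqrt v}+\sqrt{\frac tv}\;U_j+\frac{S_j}{2\rho_j\sqrt v}.
\end{equation}
Let $\vk\zeta_v^*$ and $\widetilde{\vk\zeta}_v$ be the vectors with these components at $t=v$ and at $t=T_v$, respectively. Steps 1 and 2 give the equalities in distribution in \eqref{level} and \eqref{exceed}. At $t=v$ the right-hand side of \eqref{identity} tends to $U_j$. At $t=T_v$, condition \eqref{w} gives $(T_v-v)/(2\sqrt v)=c_vE_v\to cE$ and hence $T_v/v\to1$, so the right-hand side tends to $\rho_jcE+U_j$ almost surely. \QED

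\bigskip
\noindent\textsc{Proof of Theorem} \ref{T2}\quad
We first recall why \eqref{gumbel} implies
\begin{equation}\label{vw}
vw(v)\to\infty.
\end{equation}
If $vw(v)\le K$ along a sequence $v\to\infty$, then along it the ratio in \eqref{gumbel} at $x=-K$ equals $1/\oG(v)$, which tends to infinity rather than to $e^K$.

Apply Steps 1 and 2 for each $v$, writing $\vk U_v,\vk S_v,f_{j,v}$ for the objects of Step 1. For $x>-vw(v)$ set
\[
Z_{j,v}(x)=w(v)\bigl(f_{j,v}(v+x/w(v))-v\bigr),\qquad 1\le j\le k.
\]
The left-hand sides of \eqref{level2} and \eqref{exceed2} have the laws of $\vk Z_v(x)$ and $(E_v,\vk Z_v(E_v))$, respectively.

i) We have
\[
Z_{j,v}(0)=-(1+\rho_{j,v})\,vw(v)(1-\rho_{j,v})+2\rho_{j,v}\,w(v)\sqrt v\,U_{j,v}+w(v)S_{j,v}.
\]
By \eqref{HRc} and \eqref{vw}, $\rho_{j,v}\to1$ and $w(v)S_{j,v}\toprob0$. Since $\vk U_v\equaldis\vk W_v$, it follows that $\vk Z_v(0)\todis2\vk V-\vk\lambda/2$. So it remains to prove ii).

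ii) The inequality $|\sqrt t-\sqrt v|\le|t-v|/\sqrt v$ yields
\begin{equation}\label{shift}
|Z_{j,v}(x)-Z_{j,v}(0)-x|\le|x|\,\varepsilon_{j,v},\qquad
\varepsilon_{j,v}:=|\rho_{j,v}^2-1|+\frac{2|\rho_{j,v}U_{j,v}|}{\sqrt v}.
\end{equation}
We claim that $\varepsilon_{j,v}\toprob0$. Fix $j$, let $\tau_v$ be the standard deviation of $U_{j,v}/\sqrt v$, and put $\vk\xi_v=(\rho_{j,v},0,\ldots,0)+\tau_v\vk N$ with $\vk N$ standard Gaussian in $\R^m$. By Step 1, \eqref{vw} and the convergence in distribution of $\vk Z_v(0)$,
\[
\|\vk\xi_v\|^2\equaldis\frac{f_{j,v}(v)}v=1+\frac{Z_{j,v}(0)}{vw(v)}\toprob1.
\]
For $\eta>0$ let $A_\eta=\{\vk y\in\R^m:1-\eta\le\|\vk y\|^2\le1+\eta\}$. Bounding the Gaussian density by its maximum gives
\[
(2\pi\tau_v^2)^{m/2}\,\pk{\vk\xi_v\in A_\eta}\le\mathrm{vol}(A_\eta),
\]
which is also true if $\tau_v=0$. Letting $v\to\infty$ and then $\eta\downarrow0$ we get $\tau_v\to0$. Now $\|\vk\xi_v\|\toprob1$ forces $|\rho_{j,v}|\to1$, and the claim follows.

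By \eqref{shift} and $E_v\to E$,
\[
\vk Z_v(x)-\vk Z_v(0)-x\vk1\toprob\vk0,\qquad(E_v,\vk Z_v(E_v))-(E,\vk Z_v(0)+E\vk1)\toprob\vk0.
\]
By \eqref{indep}, $\vk Z_v(0)$ is independent of $E$. Slutsky's lemma now gives \eqref{level2} for every $x$, as well as \eqref{exceed2}. \QED

\bigskip
\noindent\textsc{Proof of Proposition} \ref{P}\quad
The construction of $(E_v,\widetilde{\vk\zeta}_v)$ does not use \eqref{w}. By \eqref{vw} we still have $T_v/v\to1$, so \eqref{identity} gives
\begin{equation}\label{general}
\widetilde\zeta_{j,v}-\rho_jc_vE_v\toas U_j,\qquad 1\le j\le k.
\end{equation}
Along a sequence on which $c_v\to\infty$, we get $|\widetilde\zeta_{1,v}|\to\infty$ almost surely. Along a sequence on which $c_v\to c<\infty$, the limit law of $\widetilde\zeta_{1,v}$ has mean $\rho_1c$. Convergence in distribution therefore forces $c_v$ to have a single limit point in $[0,\infty]$, and a finite one. The converse is Theorem \ref{T1}. Finally, if $c_v\to\infty$, then \eqref{general} gives
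\[
w(v)\bigl(f_j(T_v)-\rho_j^2v\bigr)=\rho_j\widetilde\zeta_{j,v}/c_v\toas\rho_j^2E,
\]
and the last assertion follows from \eqref{subst}. \QED

\end{document}
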